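# Efficient PAC Aggregation of Branching Programs from Two Judgments per Noisy Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC judgment aggregation, each agent labels random instances using her own noisy copy of a correct concept. We show that this noise can remove computational hardness. Let the concept be any layered branching program of length $T$, and let each pointer in each agent's copy be independently redirected at random with probability $\eta$. If $(1-\eta)^T\ge 1/2+\theta$, then the concept can be learned (improperly) to error $\varepsilon$, under every distribution, from two random instances per agent. The running time is polynomial in the number of attributes, the size of the program, $1/\eta$, $1/\theta$ and $1/\varepsilon$. The threshold $1/2$ is sharp. Under standard cryptographic assumptions, the task is intractable with one instance per agent, and also with any number of instances from noiseless agents. Under the same assumptions, Boolean formulas with noisy gates remain hard at every noise rate.

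## Introduction

A natural way to give an AI system a decision policy is to ask many people to judge examples. Zhang and Conitzer (2019) formalize this as *PAC judgment aggregation*: there is a correct concept, each agent holds a noisy copy of it, and the learner sees a few labeled instances from each agent. They ask how many answers are needed from each person, and whether random questions are enough.

Their general bounds are statistical, and their efficient algorithms concern linear concepts under product distributions. Many policies, however, are procedures that check one attribute and then, depending on its value, check another. Such flowcharts, or *branching programs*, are cryptographically hard to learn even from a perfect teacher. Zhang and Conitzer observe that hardness of learning often carries over to aggregation. This suggests that efficient aggregation is confined to classes that were already easy to learn.

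We show that it is not. In their binary linear model, each parameter of an agent's concept is independently resampled with probability $\eta$. We apply the same noise to the pointers of a layered branching program of length $T$, and obtain the following picture.

- **Two questions suffice.** If $\eta$ and $(1-\eta)^T-1/2$ are at least inverse polynomial, then every program is improperly learnable in polynomial time, under every distribution, from two random questions per agent. This is our main result (Theorem 2).
- **The second question and the noise are both needed**, under standard cryptographic assumptions (Theorem 5).
- **The noise threshold is sharp.** If $(1-\eta)^T$ is below $1/2$ by a constant, then some programs of polynomial width require superpolynomially many agents, regardless of computation (Theorem 6).
- **The representation matters.** Under the same cryptographic assumptions, formulas with resampled gates are hard at every noise rate (Theorem 7).

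So a crowd of slightly mistaken agents can teach a concept that a flawless agent cannot. The positive result extends to unknown independent noise that gives each redirection of a node inverse-polynomial probability (Theorem 3). It also extends to populations in which most agents are arbitrary (Theorem 4). In both cases, recovering the concept requires the majority to be right by a margin.

The proof has two ideas. First, any population can be summarized by a small set of calibrated features, and these can be computed from pairs of answers. Second, the errors of a sequential procedure necessarily expose its intermediate values, in a form that such features must capture. We develop the first idea for general populations, and then turn to branching programs and to lower bounds.

### Related Work

Boolean formulas are *hard to learn* under standard assumptions (Kearns and Valiant 1994), even with membership queries under the uniform distribution (Kharitonov 1993). By Barrington (1989), so are branching programs of width 5. Ergün, Kumar, and Rubinfeld (1995) give algorithms for width 2. Even decision trees are hard under subexponential LWE (Vardi 2026). Efficient learning from crowds (Awasthi et al. 2017) assumes a learner for the noiseless problem, so it does not reach these classes.

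One way around hardness is *stronger access* to the computation. Examples are labeled subconcepts (Rivest and Sloan 1988), injected values (Angluin et al. 2009), restrictions (Dvir et al. 2012) and chains of thought (see Joshi et al. 2026). Another is to use a perturbed product distribution of instances (Kalai, Samorodnitsky, and Teng 2009). We see only final labels, and the distribution is arbitrary. That faults leak secrets is familiar from *fault attacks* (Biham and Shamir 1997), which typically compare correct and faulty outputs on the same input. Here each faulty copy is seen on just two random inputs.

*Few examples per source* have been studied in metalearning (Aliakbarpour et al. 2024). Products of two answers were used to estimate second moments by Kong et al. (2020) for mixed linear regression, and by Ge et al. (2026) for linear voters. We use the same statistic, on features that must themselves be learned. Our stopping rule and potential argument come from *multicalibration* (Hébert-Johnson et al. 2018; Gopalan et al. 2022), with the difference that the vector we predict is never observed. Representing states only up to a change of basis is standard in learning multiplicity automata (Beimel et al. 2000). Growing features one variable at a time recalls the staircase property (Abbe et al. 2021).

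## The Model

We begin with an example of why a second question helps.

**Example 1.** Let the correct concept be the parity of a secret set of attributes. A program reads $x_1,\dots,x_n$ in order, with two nodes per layer to record the parity so far. Suppose its pointers are resampled at random. A single answer is then the correct label, flipped with a probability that does not depend on the instance. With one question per agent, we face the problem of learning parities with noise.

Now consider an agent with exactly one wrong pointer, which is followed when $x_t=1$. On such instances, both nodes of that layer lead to the same place. She forgets the prefix, and reports the parity of the secret attributes after position $t$, up to a sign. The sign depends on which pointer is wrong, so it averages out across agents. But it squares to one in the product of two of her answers. Pairs of answers thus carry a trace of every suffix parity, and consecutive suffix parities differ in at most one attribute.

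Throughout, $X=\{-1,1\}^n$. A *population* $\mu$ is a distribution over functions $c:X\to\{-1,1\}$.

**Definition 1** (PAC Aggregation, after Zhang and Conitzer 2019)**.** There are an unknown distribution $\mathcal D$ on $X$, a ground truth $c^*$, and a population $\mu$ that depends on $c^*$. Each of $m$ agents independently draws a concept from $\mu$, and uses it to label $\ell$ fresh instances drawn independently from $\mathcal D$. Given the data, grouped by agent, the learner must output $h$ such that, with probability at least $1-\delta$,
$$d(h,c^*):=\Pr_{x\sim\mathcal D}[h(x)\ne c^*(x)]\le\varepsilon .$$

Unlike the original definition, we allow $h$ to be any efficiently evaluable function. Our lower bounds allow this too.

The *mean judgment* is $\bar c(x)=\mathbb E_{c\sim\mu}[c(x)]$. The population has *margin* $\theta$ if $\Pr_c[c(x)=c^*(x)]\ge 1/2+\theta$ for every $x$ in the support of $\mathcal D$, or equivalently $c^*(x)\bar c(x)\ge2\theta$. This is the noise condition in the majority voting theorem of Zhang and Conitzer.

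**Definition 2** (Programs and Resampling Noise)**.** A *program* of width $W$ and length $T$ has layers $0,\dots,T$, each with nodes $[W]$. A node in layer $t<T$ holds an attribute index $i\in[n]$ and two pointers into layer $t+1$, one for each value of $x_i$. A node in layer $T$ holds a verdict in $\{-1,1\}$. On input $x$, we start at node 1 of layer 0, follow the pointers, and output the verdict reached.

Under *resampling noise* of rate $\eta$, an agent's program is obtained from the ground truth program as follows. Each pointer is independently replaced, with probability $\eta$, by a uniformly random node of the next layer.

Programs of polynomial size can express decision trees, DNFs, Boolean formulas, finite automata on inputs of length $n$, and all logarithmic-space computations. In each case, our noise acts on the program.

## A General Algorithm for Aggregation

The learner never sees how an agent reaches her verdict. Some intermediate values may nevertheless be present in the population, in the following sense.

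**Definition 3** (Visibility)**.** A function $g:X\to\mathbb R$ is *$B$-visible* in $\mu$ if there is a real random variable $a$, jointly distributed with $c\sim\mu$, such that $\mathbb E[a^2]\le B^2$ and
$$g(x)=\mathbb E[a\,c(x)]\quad\text{for all }x\in X.$$

Thus $g$ is a signed weighted vote of the agents. The learner does not know the weights, and cannot expect to infer an agent's weight from two answers.

**Definition 4** (Derivability)**.** Let $S,B,\kappa\ge1$. A function $\phi$ is *$(S,B,\kappa)$-derivable* in $\mu$ if there is a vector $g=(g_1,\dots,g_S)$ of $B$-visible functions with the following properties on all of $X$.

1. $A(x)g(x)=b(x)$, where the entries of the $S\times S$ matrix $A$ and of the vector $b$ are affine functions $X\to[-1,1]$.
2. $A(x)$ is invertible, and the entries of $A(x)^{-1}$ lie in $[-\kappa,\kappa]$.
3. $\phi=p_0+\sum_i p_ig_i$, where the $p_i$ are affine functions $X\to[-2,2]$.

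**Theorem 1** (Aggregation by Calibration)**.** *There are algorithms with $\ell=2$ that, for every $\mathcal D$ and $\mu$, achieve the following with probability at least $1-\delta$.*

1. *If $\bar c$ is $(S,B,\kappa)$-derivable, the output $\hat c$ satisfies $\mathbb E_{\mathcal D}[(\hat c-\bar c)^2]\le\varepsilon$.*
2. *If $c^*$ is $(S,B,\kappa)$-derivable and $\mu$ has margin $\theta$, the output $h$ satisfies $d(h,c^*)\le\varepsilon$.*

*The number of agents and the running time are polynomial in $n,S,B,\kappa,1/\varepsilon,\log(1/\delta)$, and in the second case $1/\theta$.*

We comment on the hypotheses before giving the proof.

**What the learner knows.** It receives only the numerical parameters. It is not told $A$, $b$, $g$ or the noise, and it does not recover them.

**Dependence on the population.** The agents may hold exponentially many linearly independent concepts, and they need not share any representation. Visibility also survives dilution: if $g$ is $B$-visible in $\mu_0$, then $\alpha g$ is $B$-visible in $\alpha\mu_0+(1-\alpha)\mu_1$ for any $\mu_1$. To see this, set $a=0$ on the second component.

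**Dependence on $\kappa$.** A learner that fits intermediate values one after another risks multiplying its error at every step. We analyze all the equations at once, so errors are amplified only by $A(x)^{-1}$. For programs of any length, we will have $\kappa=1$.

### Calibrated Features

Let $\chi(x)$ list the $N=1+n+\binom n2$ multilinear monomials of degree at most 2. Given a map $f$ from $X$ to the unit ball of $\mathbb R^k$, define its *extension*
$$F(x)=\frac{(1,f(x))\otimes\chi(x)}{\sqrt{2N}}\in\mathbb R^{(k+1)N}.$$
Then $\|F(x)\|\le1$, and $f=PF$ for a known matrix $P$ with $\|P\|=\sqrt{2N}$. Norms of matrices are operator norms unless marked otherwise, and expectations over $x$ are under $\mathcal D$.

**Lemma 1** (Calibration)**.** *Let $\tau\in(0,1)$. Algorithm 1 runs in time $\mathrm{poly}(n,1/\tau,\log(1/\delta))$. With probability at least $1-\delta$, it outputs an efficiently evaluable map $f$ into a unit ball with the following property. For every $B$ and every $B$-visible $g$, there is a vector $w$ with*
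$$\|w\|\le B\qquad\text{and}\qquad\big\|\mathbb E[(g-w\cdot f)\,F]\big\|\le B\tau .$$

---

**ALGORITHM 1:** Calibrated features from pairs of judgments.

**Input:** $\tau$, $\delta$, and agents who each report $(x,y)$ and $(x',y')$.

Set $K=\lfloor 8/\tau^2\rfloor+1$, $\xi=\tau^2/(48K\sqrt N)$, $k=1$ and $f\equiv0$. Repeat at most $K$ times:

1. Let $F$ be the extension of $f$. Let $\Gamma=\mathbb E[yy'F(x)F(x')^\top]$, $G=\Gamma^{1/2}$ and $C=\mathbb E[fF^\top]$. From fresh agents, compute estimates $\hat G,\hat C$ that both have error at most $\xi$, except with probability $\delta/K$.
2. Among matrices $O$ with $k$ orthonormal columns, find one maximizing $\operatorname{tr}(O^\top\hat GP^\top)$.
3. Let $\hat R=\hat G-O\hat C$. If $\|\hat R\|\le3\tau/4$, **output** $f$ and stop.
4. Let $u,v$ be top left and right unit singular vectors of $\hat R$, and put $\tilde f=Of+\frac\tau2(v\cdot F)\,u$.
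5. Let the columns of $Q$ be an orthonormal basis for the span of $u$ and the columns of $O$. Set $f\leftarrow Q^\top\tilde f/\max\{1,\|\tilde f\|\}$, and let $k$ be its dimension.

---

*Proof of Lemma 1.* Let $H$ be an infinite-dimensional real Hilbert space containing $L^2(\mu)$. Let $\psi(x)\in H$ be the function $c\mapsto c(x)$, which records everyone's judgment of $x$. It has norm 1. Our potential is
$$\Phi(f)=\inf_J\ \mathbb E\|\psi-Jf\|^2,$$
where $J$ ranges over linear isometries $\mathbb R^k\to H$. It is nonnegative and starts at 1.

Consider one round, and let $U=\mathbb E[\psi F^\top]$, a linear map into $H$. An agent's two instances are independent, so
$$(U^*U)_{ij}=\mathbb E_c\Big[\mathbb E_x[c(x)F_i(x)]\;\mathbb E_{x'}[c(x')F_j(x')]\Big]=\Gamma_{ij}.$$
In particular, $\Gamma$ is positive semidefinite. By polar decomposition, $U=VG$ for an isometry $V$ into $H$. The algorithm does not know $V$, and does not need it.

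Assume all estimates are accurate, and put $J=VO$. We first check that $J$ nearly attains $\Phi(f)$. Write $\|\cdot\|_*$ for the sum of the singular values. For any isometry $J'$,
$$\mathbb E\|\psi-J'f\|^2=1+\mathbb E\|f\|^2-2\operatorname{tr}(J'^*VGP^\top),$$
and this trace is at most $\|GP^\top\|_*$. For $J'=VO'$ the trace equals $\operatorname{tr}(O'^\top GP^\top)$, whose maximum over $O'$ is exactly $\|GP^\top\|_*$. Replacing $G$ by $\hat G$ changes it by at most $k\xi\sqrt{2N}$. The dimension grows by at most one per round, so $k\le K$. Hence
$$\mathbb E\|\psi-Jf\|^2\le\Phi(f)+4k\xi\sqrt{2N}\le\Phi(f)+\tau^2/8.\tag{1}$$

Next, with $R=G-OC$, we have
$$\mathbb E[(\psi-Jf)F^\top]=VR,\qquad \|\hat R-R\|\le2\xi\le\tau/4.\tag{2}$$

Suppose the algorithm stops, so that $\|R\|\le\tau$. Let $g$ be $B$-visible with weight $a$. Replacing $a$ by $\mathbb E[a\mid c]$, we may write $g=\langle a,\psi\rangle$ with $a\in H$ and $\|a\|\le B$. Take $w=J^*a$. Then $\|w\|\le B$, and (2) gives $\mathbb E[(g-w\cdot f)F]=R^\top V^*a$. This has norm at most $B\tau$, as required.

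Suppose instead that it continues. Then $u^\top Rv\ge\tau/2$, and by (2),
$$\begin{aligned}
\mathbb E\|\psi-V\tilde f\|^2&=\mathbb E\|\psi-Jf\|^2-\tau\,u^\top Rv+\tfrac{\tau^2}4\,\mathbb E[(v\cdot F)^2]\\
&\le\mathbb E\|\psi-Jf\|^2-\tau^2/4 .
\end{aligned}$$
Let $f'$ be the new feature map. The vector $VQf'(x)$ is the projection of $V\tilde f(x)$ onto the unit ball of $H$. That ball contains $\psi(x)$, so projecting cannot increase the distance to $\psi(x)$. Since $VQ$ is an isometry, (1) yields $\Phi(f')\le\Phi(f)-\tau^2/8$. This cannot happen $K$ times, so the algorithm stops with an output.

It remains to implement the steps. The entries of $\Gamma$ and $C$ are means of observable variables in $[-1,1]$. By Hoeffding's inequality, polynomially many agents give estimates of both matrices with error $\xi^2/2$. Symmetrize the estimate of $\Gamma$ and set its negative eigenvalues to zero. The result $\hat\Gamma$ has error at most $\xi^2$. Positive semidefinite matrices satisfy $\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|\le\|\hat\Gamma-\Gamma\|^{1/2}$ (Bhatia 1997, Theorem X.1.1), so we may take $\hat G=\hat\Gamma^{1/2}$.

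Steps 2 to 5 use singular value decompositions of polynomial size. To evaluate $f(x)$, we replay the stored updates. The analysis of a round applies to any map $f$ into the unit ball, so rounding errors do not compound, and inverse-polynomial precision suffices. □

### From Calibration to Learning

Lemma 1 says that the residual $g-w\cdot f$ is nearly uncorrelated with $F$. This alone does not make it small: a pseudorandom $g$ satisfies it with $w=0$. The linear system is what forces the residuals to be small.

*Proof of Theorem 1.* Let $\phi$ be the derivable function, and let $\zeta\in(0,1)$ be chosen below. Run Algorithm 1 with failure probability $\delta/2$ and
$$\tau=\frac{\zeta^2}{12\sqrt N\,S^6\kappa^2B^2}.$$

If $p:X\to[-1,1]$ has degree at most 2, then its coefficient vector has norm at most 1, by Parseval's identity. Hence for any $(w_0,w)$,
$$p\,(w_0+w\cdot f)=\omega\cdot F\quad\text{for some }\omega\text{ with }\|\omega\|\le\sqrt{2N}\,\|(w_0,w)\|.\tag{3}$$

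For each $g_i$, let $z_i=w_i\cdot f$ be the function given by Lemma 1, and put $r=g-z$. Since $Ar=b-Az$,
$$\mathbb E\|Ar\|^2=\sum_i\mathbb E\Big[r_i\Big(\sum_jA_{ji}b_j-\sum_{j,l}A_{ji}A_{jl}z_l\Big)\Big].$$
The inner factor no longer involves $g$. By (3), it equals $\omega_i\cdot F$ with $\|\omega_i\|\le\sqrt{2N}(S+S^2B)\le3\sqrt NS^2B$. Lemma 1 therefore gives
$$\mathbb E\|Ar\|^2\le3\sqrt NS^3B^2\tau.$$
Each row of $A^{-1}$ has norm at most $\kappa\sqrt S$, so $\mathbb E[r_i^2]\le3\sqrt NS^4\kappa^2B^2\tau$.

Now let $\tilde\phi=p_0+\sum_ip_iz_i$. Then
$$\mathbb E[(\phi-\tilde\phi)^2]\le4S^2\max_i\mathbb E[r_i^2]\le\zeta^2.$$
By (3), $\tilde\phi=\omega\cdot F$ for some $\omega$ of norm at most $\Lambda:=6\sqrt NSB$.

We finish by regression on $F$, using one answer from each of a fresh set of agents. On the ball $\|\omega\|\le\Lambda$, the losses $(y-\omega\cdot F)^2$ and $|y-\omega\cdot F|$ are convex, with polynomially bounded values and gradients. Averaged stochastic gradient descent minimizes either expected loss to within $\zeta$, in polynomial time and with probability $1-\delta/2$ (Zinkevich 2003; Cesa-Bianchi, Conconi, and Gentile 2004). Let $\hat c=\hat\omega\cdot F$ be its output.

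For part 1, use the squared loss and $\zeta=\varepsilon/2$. The expected loss differs from $\mathbb E[(\bar c-\omega\cdot F)^2]$ by a constant. So $\mathbb E[(\bar c-\hat c)^2]\le\zeta^2+\zeta\le\varepsilon$.

For part 2, use the absolute loss and $\zeta=\theta\varepsilon$. Then $\mathbb E|y-\hat c|\le\mathbb E|y-c^*|+2\zeta$. Let $\hat c_0$ be $\hat c$ clipped to $[-1,1]$. Since $|y-\hat c|\ge|y-\hat c_0|=1-y\hat c_0$,
$$\mathbb E\big[\,|y-\hat c|-|y-c^*|\ \big|\ x\big]\ge|\bar c(x)|\,\big(1-c^*(x)\hat c_0(x)\big).$$
The right side is nonnegative. It is at least $2\theta$ wherever $h=\operatorname{sgn}\hat c$ errs. Thus $d(h,c^*)\le2\zeta/(2\theta)=\varepsilon$. □

## Aggregating Branching Programs

### Efficient Learning Algorithms

**Theorem 2** (Main Theorem)**.** *Let $c^*$ be any program of width $W$ and length $T$, and let $\mathcal D$ be any distribution. Suppose the agents have resampling noise of rate $\eta>0$, where $(1-\eta)^T\ge1/2+\theta$. Then PAC aggregation can be solved with $\ell=2$, using a number of agents and a running time polynomial in $n,W,T,1/\eta,1/\theta,1/\varepsilon$ and $\log(1/\delta)$.*

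**Dependence on $\eta$.** Rates up to nearly $(\ln2)/T$ are allowed. At that end, a typical agent has $\Theta(W)$ resampled pointers. At the other end, any inverse-polynomial rate will do, even if almost every agent is exactly right.

**Comparison with majority voting.** The voting method of Zhang and Conitzer first learns each agent's concept, which is intractable for this class in general. Theorem 2 finds the outcome of the vote without learning the voters.

The noise need not be uniform or known. Call a random program *$\gamma$-noisy* if it meets two conditions:

- The contents of its nodes are independent.
- For every node $u$ outside the last layer and every $v\in[W]$, both pointers of $u$ equal $v$ with probability at least $\gamma$.

Attribute indices and verdicts may be random too. Resampling noise gives a $\gamma$-noisy program with $\gamma=(\eta/W)^2$.

**Theorem 3** (Unknown Noise, Several Groups)**.** *Let $\mu$ be a mixture of $L$ unknown $\gamma$-noisy programs of width $W$ and length $T$. For every $\mathcal D$, the mean judgment can be learned to mean squared error $\varepsilon$, with probability $1-\delta$ and $\ell=2$. The time is polynomial in $n,W,T,L,1/\gamma,1/\varepsilon$ and $\log(1/\delta)$.*

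No ground truth is assumed here, and the $L$ groups may follow unrelated procedures. If the population does have margin $\theta$ for some $c^*$, then the sign of the output has error at most $\varepsilon/(4\theta^2)$, by Markov's inequality.

**Theorem 4** (Mostly Arbitrary Agents)**.** *Let $c^*$ be a program of width $W$ and length $T$. Suppose an $\alpha$ fraction of the population has resampling noise, with individual rates in $[\eta,1/T]$. The remaining agents hold arbitrary functions, subject to the whole population having margin $\theta$. Then for every $\mathcal D$, PAC aggregation can be solved with $\ell=2$ in time polynomial in $n,W,T,1/\alpha,1/\eta,1/\theta,1/\varepsilon$ and $\log(1/\delta)$.*

To prove these theorems, fix a random program with independent nodes. Let $M_t(x)$ be the stochastic matrix whose $(u,v)$ entry is the probability that node $u$ of layer $t$ moves to node $v$ on input $x$. Its entries are affine in $x$. Let $\beta_t(x)\in[-1,1]^W$ list the expected verdicts when the program is started from the nodes of layer $t$. Then $\beta_T$ is constant, and independence gives $\beta_t=M_t\beta_{t+1}$.

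We work with differences within a layer. Put $\Pi=I-\mathbf 1e_1^\top$ and
$$g_t=\tfrac12\Pi\beta_t,\qquad\text{that is,}\qquad g_{t,v}=\tfrac12(\beta_{t,v}-\beta_{t,1}).$$

**Lemma 2** (Conditioning)**.** *If all $g_{t,v}$ with $1\le t\le T$ are $B$-visible in some population, then $\beta_{0,1}$ is $(WT,B,1)$-derivable in that population.*

*Proof.* Every stochastic matrix $M$ satisfies $\Pi M\Pi=\Pi M$, because $M\mathbf 1=\mathbf 1$ and $\Pi\mathbf 1=0$. Therefore
$$g_t-\Pi M_t\,g_{t+1}=0\quad(1\le t<T),\qquad g_T=\tfrac12\Pi\beta_T .$$
This system is block triangular with identity blocks on the diagonal. Its coefficients are affine functions into $[-1,1]$. For $t<t'$, block $(t,t')$ of its inverse is
$$(\Pi M_t)\cdots(\Pi M_{t'-1})=\Pi\,M_t\cdots M_{t'-1}.$$
Each entry of this block is a difference of two probabilities, so we may take $\kappa=1$.

Finally, $\beta_{t+1}=\beta_{t+1,1}\mathbf 1+2g_{t+1}$ implies $\beta_{t,1}=\beta_{t+1,1}+2e_1^\top M_tg_{t+1}$. Summing over $t$ gives
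$$\beta_{0,1}=\beta_{T,1}+2\sum_{t=0}^{T-1}e_1^\top M_t\,g_{t+1},$$
which has the required form. □

The next lemma is where the noise helps. The effect of a single redirection depends on whether the computation visits that node, which may itself be hard to predict. But the computation visits exactly one node in each layer, so this dependence disappears when we sum over the layer.

**Lemma 3** (Exposure)**.** *In the population given by a $\gamma$-noisy program, every $g_{t,v}$ with $1\le t\le T$ is $\sqrt{W/\gamma}$-visible.*

*Proof.* Since $g_{t,1}=0$, assume $v\ne1$. For a node $u$ of layer $t-1$, let $E_{u,v}$ be the event that both its pointers equal $v$. Define
$$a_u=\frac{\mathbb I[E_{u,v}]}{\Pr[E_{u,v}]}-\frac{\mathbb I[E_{u,1}]}{\Pr[E_{u,1}]},\qquad a=\frac12\sum_{u\in[W]}a_u .$$
The $a_u$ are independent, with mean zero and second moment at most $2/\gamma$. Hence $\mathbb E[a^2]\le W/\gamma$.

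Fix $x$, and let $Z$ be the node visited in layer $t-1$. It is determined by earlier layers. Given $Z=u'\ne u$, the verdict is independent of $a_u$, so $a_uc(x)$ has mean zero. Given $Z=u$, its mean is $\beta_{t,v}(x)-\beta_{t,1}(x)$. Therefore
$$\mathbb E[a\,c(x)]=\sum_u\Pr[Z=u]\;g_{t,v}(x)=g_{t,v}(x).\qquad\square$$

*Proof of Theorem 3.* Let group $j$ have weight $\pi_j$ and differences $g^{(j)}$. By Lemma 3 and dilution, the coordinates of $\pi_jg^{(j)}$ are $\sqrt{W/\gamma}$-visible in $\mu$. They satisfy the system of Lemma 2 with its right side multiplied by $\pi_j$. Combining the $L$ systems block-diagonally shows that $\bar c=\sum_j\pi_j\beta^{(j)}_{0,1}$ is $(LWT,\sqrt{W/\gamma},1)$-derivable. Apply part 1 of Theorem 1. □

*Proof of Theorem 2.* On any input, the $T$ pointers followed by $c^*$ are all untouched with probability $(1-\eta)^T$. So the population has margin $\theta$. Apply Theorem 3 with $L=1$, $\gamma=(\eta/W)^2$ and accuracy $4\theta^2\varepsilon$, and take the sign of the output. □

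*Proof of Theorem 4.* Let $M_t^*$ and $g_t^*$ belong to the noiseless program. At rate $\eta'\in[\eta,1/T]$,
$$M_t=(1-\eta')M_t^*+\frac{\eta'}W\mathbf 1\mathbf 1^\top,$$
so $\Pi M_t=(1-\eta')\Pi M_t^*$. It follows that $g_t=(1-\eta')^{T-t}g_t^*$. For $t\ge1$, this factor is at least $1/e$.

Give an agent of rate $\eta'$ the weight from Lemma 3 for that rate, divided by $\alpha(1-\eta')^{T-t}$. Give the arbitrary agents weight zero. This shows that every $g^*_{t,v}$ with $t\ge1$ is $B$-visible in $\mu$, where $B=eW^{3/2}/(\alpha\eta)$. By Lemma 2 applied to the noiseless program, $c^*$ is $(WT,B,1)$-derivable. Apply part 2 of Theorem 1. □

### Lower Bounds

We now show that the hypotheses of Theorem 2 are needed. In this subsection $\delta=1/10$, and the learner knows the noise rate. The proofs appear after the references.

The computational statements use the following assumption. Kearns and Valiant (1994) show that it holds if inverting RSA, factoring Blum integers, or deciding quadratic residuosity is hard.

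**Assumption 1.** No algorithm running in time $\mathrm{poly}(n,s,1/\varepsilon)$ learns Boolean formulas of size $s$ from noiseless random examples, under every distribution, to error $\varepsilon$ with probability $3/4$.

**Theorem 5** (Lower Bound: One Question, or Too Little Noise)**.** *Under Assumption 1, the following hold for programs of width 5 with resampling noise.*

1. *For any polynomial-time computable rate $\eta(T)$, no algorithm with $\ell=1$ solves PAC aggregation in time $\mathrm{poly}(n,T,1/\varepsilon)$.*
2. *For any constant $a<1$, no algorithm, with any $\ell$, solves it for all $0<\eta\le1/(4T)$ in time $\eta^{-a}\,\mathrm{poly}(n,T,1/\varepsilon)$.*

**Theorem 6** (Lower Bound: Too Much Noise)**.** *Fix $\theta>0$, let $T$ be large, and let $W=T^2$. For every rate with $(1-\eta)^T\le1/2-\theta$, there is a distribution under which PAC aggregation with $\varepsilon=1/2$ requires $T^{\Omega(\log T)}$ agents, whatever $\ell$ and the running time.*

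So, for rates that are at least inverse polynomial, the worst-case statistical and computational thresholds coincide at $(1-\eta)^T=1/2$.

Finally, consider formulas with at most $s$ binary gates. Under *gate noise* of rate $\eta$, each gate is independently replaced, with probability $\eta$, by a uniformly random function of its two inputs.

**Theorem 7** (Lower Bound: Formulas)**.** *Under Assumption 1, for any polynomial-time computable rate $\eta(s)$, no algorithm, with any $\ell$, solves PAC aggregation for formulas under gate noise in time $\mathrm{poly}(n,s,1/\varepsilon)$.*

Every formula has an equivalent program of polynomial size, so the contrast with Theorem 2 lies in how the agents compute. A formula can hide its errors behind redundant copies. Lemma 3 shows that a program cannot.

## Discussion

For branching programs, the differences between agents supply information that an efficient learner cannot extract from correct labels. Random questions are enough to collect it, provided that we record which two answers came from the same person. Pooling the answers discards it.

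The results have limits. The polynomials have large degree, and we have not tried to make them practical. The output is a circuit, and we do not know whether a readable program can be recovered. We also use the independence of different layers. Our theorems therefore cover an automaton whose unrolled copy is perturbed, but not one that reuses the same faulty transition at many steps. That case remains open.

More broadly, it would be interesting to determine which representations expose their intermediate values under noise. Theorem 1 gives a sufficient condition for efficient aggregation, and Theorem 7 shows that fault tolerance is an obstruction.

# Omitted Proofs

## Proof of Theorem 5

By Spira (1971) and Barrington (1989), every formula of size $s$ is computed by a program of width 5 and length $T=\mathrm{poly}(s)$ with two properties. Every $M_t^*(x)$ is a permutation matrix, and the verdict is $-1$ at node 1 and $+1$ at the other four nodes. Padding with identity layers makes $T$ depend only on $s$.

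For part 1, let $E=\mathbf 1\mathbf 1^\top/5$ and $q=(1-\eta)^T$. We have $M_t=(1-\eta)M_t^*+\eta E$ and $M_t^*E=EM_t^*=E^2=E$. Hence
$$M_0\cdots M_{T-1}=q\,M_0^*\cdots M_{T-1}^*+(1-q)E,$$
and so $\bar c=qc^*+\frac35(1-q)$.

We can therefore simulate an agent who answers one question, using one noiseless example. Keep its label with probability $q$, and otherwise draw a fresh label with mean $3/5$. An efficient aggregation algorithm would then contradict Assumption 1.

For part 2, let the time bound be $\eta^{-a}p$, where $p=\mathrm{poly}(n,T,1/\varepsilon)$. A program has $10T$ pointers. So the probability that any of the first $\eta^{-a}p$ agents has a resampled pointer is at most $10Tp\,\eta^{1-a}$. Choose an inverse-polynomial $\eta\le1/(4T)$ that makes this at most $1/10$. When run on noiseless examples, the algorithm takes polynomial time and succeeds with probability at least $4/5$. This again contradicts Assumption 1. □

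## Proof of Theorem 6

Let $\mathcal D$ be concentrated on one instance, so that each agent reveals one bit. We construct two programs with opposite outputs whose agents answer $+1$ with probabilities differing by $T^{-\Omega(\log T)}$. The total variation distance between the data from $m$ agents is at most $m$ times this difference, which gives the theorem.

Choose $n_1,\dots,n_T\in\{1,\dots,W-1\}$, and call the first $n_t$ nodes of layer $t$ *positive*. In layers $1,\dots,T-1$, positive nodes point to node 1 of the next layer, and the others point to node $W$. In layer $T$, exactly the positive nodes have verdict $+1$. Pointing the nodes of layer 0 to node 1 gives $c^*\equiv1$, and pointing them to node $W$ gives $c^*\equiv-1$.

Put $\rho=1-\eta$ and $q=\rho^T$. Conditioning on the last resampled pointer that the agent follows, she answers $+1$ with probability
$$q\,\mathbb I[c^*\equiv1]+\frac\eta W\sum_{t=1}^T\rho^{T-t}n_t .$$
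We may use different sequences $(n_t)$ for the two programs. So it suffices to find integers $k_0,\dots,k_{T-1}$ with $|k_j|\le W-2$ and
$$\Big|q-\frac\eta W\sum_{j<T}k_j\rho^j\Big|\le T^{-\Omega(\log T)}.\tag{4}$$

If $\eta\ge T^{-1/2}$, take every $k_j=0$, since $q\le e^{-\sqrt T}$.

Now suppose $\eta<T^{-1/2}$. From $\eta T\ge1-q\ge1/2$ we get $1/\eta\le2T$. Let $\lambda=Wq/(1-q)$. Then $\lambda\le(1-2\theta)W$, and setting every $k_j$ to the real number $\lambda$ would make the left side of (4) zero. Rounding $\lambda$ down leaves the remainder
$$r=(\lambda-\lfloor\lambda\rfloor)\sum_{j<T}\rho^j\in[0,1/\eta].$$

Let $I=\lfloor\frac12\log_2T\rfloor$. Greedy expansion in base $1/\eta$ gives integers $0\le d_i\le1/\eta$ with
$$0\le r-\sum_{i=0}^Id_i\eta^i<\eta^I .$$
Substituting $\eta=1-\rho$ turns this sum into a polynomial in $\rho$ of degree less than $T$. Its coefficients are integers of absolute value at most $2T\cdot2^{I+1}\le4T^{3/2}$. Let $k_j$ be $\lfloor\lambda\rfloor$ plus the coefficient of $\rho^j$. For large $T$,
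$$|k_j|\le(1-2\theta)T^2+4T^{3/2}\le W-2 .$$
The left side of (4) is then at most $\eta^I\le T^{-I/2}$, as required. □

## Proof of Theorem 7

Suppose first that $\eta(s)\ge s^{-1/2}$ for infinitely many $s$. For such $s$, take a tree of $s$ XOR gates, and the same tree with its root gate negated. Let $\mathcal D$ be concentrated on one instance.

Condition on the set of resampled gates, and suppose it is nonempty. Some resampled gate has no resampled ancestor. Its output is uniform given all the other gates, and flipping it flips the verdict. So the verdict is uniform. No gate is resampled with probability at most $e^{-\sqrt s}$. Hence $\Omega(e^{\sqrt s})$ agents are needed to tell the two formulas apart.

Otherwise, $\eta(s)<s^{-1/2}$ for all large $s$. We use redundancy in the manner of von Neumann (1956) to simulate the agents from noiseless examples.

Let $c^*$ be an unknown formula with at most $s_0$ gates. Choose $s=\lceil(ns_0/\varepsilon)^6\rceil$, increased if necessary to exceed a large constant. Form a complete 4-ary tree of height $h=\lfloor\log_4\sqrt s\rfloor$. Put a copy of $c^*$ at each leaf, and the three-gate *block* $(b_1\wedge b_2)\vee(b_3\wedge b_4)$ at each internal node. The resulting formula computes $c^*$ and has at most $\sqrt s\,(s_0+1)\le s$ gates.

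Fix $x$, and compare two evaluations of an agent's noisy formula. The *real* evaluation uses all her gates. The *ideal* evaluation uses her blocks, but gives every leaf the correct value $c^*(x)$.

Let $p=s^{-1/3}$. A leaf is wrong with probability at most $\eta s_0\le p$. An untouched block is wrong only if at least two of its inputs are wrong. Disjoint subtrees are independent, and $3\eta+6p^2\le p$. By induction, each block is therefore wrong with probability at most $p$, in either evaluation.

Let $\Delta_j$ be the probability that the two evaluations differ at a given node of height $j$. If they differ at a block, then they differ at some input of that block. One of the evaluations is also wrong at the block. So either the block has a resampled gate, or one of the three other inputs is wrong in one of the two evaluations. By independence and a union bound,
$$\Delta_{j+1}\le4\Delta_j(3\eta+6p)\le36p\,\Delta_j .$$
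Thus $\Delta_h\le(36p)^h=s^{-\Omega(\log s)}$.

Ideal answers can be generated without knowing $c^*$. For each agent, draw the noise in her blocks once. For each of her questions, take a noiseless example $(x,c^*(x))$ and feed its label to all the leaves. A polynomial-time algorithm reads only $\mathrm{poly}(s)$ answers, so the real and ideal data coincide with probability at least $9/10$. It would therefore learn $c^*$ from noiseless examples with probability at least $4/5$, contradicting Assumption 1. □
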